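# A SHORT PROOF OF THE ERROR BOUNDS FOR NONEXPANSIVE FITTED VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns discounted dynamic programs with bounded rewards, solved by fitted value iteration with a sup-norm nonexpansive approximator. Under standard continuity and compactness conditions, Stachurski (2006) gave two bounds on the loss of the resulting policy. We derive both from the same two chains of inequalities. The constants obtained are smaller by the discount factor, and are best possible when ties between actions may be broken arbitrarily.

## 1. Introduction

Fitted value iteration alternates the Bellman operator $T$ with an approximation operator $L$. It stops when two successive iterates are within $\delta$ of each other, and returns a policy $\pi$ that is greedy for the last iterate $w$. The question is how far the value $v_\pi$ of this policy can fall below the optimal value $v^*$.

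Stachurski (2006, Theorems 5.1 and 5.2) gave two answers for programs with bounded rewards and discount factor $\varrho<1$, when the usual continuity and compactness conditions hold and $L$ is nonexpansive in the sup-norm.[^1] The proofs introduce the fixed point of $LT$ and use three lemmas to compare it, and $w$, with $v^*$ and $v_\pi$.

The proof given here estimates one quantity, the length of the path from $v^*$ to $v_\pi$ through a function $f$:

$$D(f):=\|v^*-f\|+\|f-v_\pi\|.$$

The step from $w$ to $Tw$ moves toward both endpoints at once, so it shrinks $D$ by the factor $\varrho$. But no step can change $D$ by more than twice its length. Hence

$$D(Tw)\le\varrho D(w)\le\varrho D(Tw)+2\varrho\|Tw-w\|.$$

The loss is at most $D(Tw)$, and the stopping rule gives $\|Tw-w\|\le\|Tw-LTw\|+\varrho\delta$. This yields the first theorem. The second comes from the same chain with $v^*$ in place of $Tw$.

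The closest earlier work is the following. Gordon (1995) and Tsitsiklis and Van Roy (1996) used nonexpansive approximators to keep fitted values near $v^*$, and inequality (9) below is an estimate of their kind. For greedy policies there are two classical bounds,

$$\|v^*-v_\pi\|\le\frac{2\varrho}{1-\varrho}\|Tw-w\|
\qquad\text{and}\qquad
\|v^*-v_\pi\|\le\frac{2\varrho}{1-\varrho}\|v^*-w\|.$$

The first is found in Williams and Baird (1994); see also Puterman (1994, Theorem 6.3.1). The second is found in Singh and Yee (1994), who build on a result of Bertsekas. Bertsekas (2022, Section 2.2) treats both.

The shortest existing route to Stachurski's theorems that we know combines these bounds with the triangle inequality, and it too gives the extra factor $\varrho$. Written out, it needs a fixed point estimate for $T$, the same estimate for the policy operator, and a further argument for the second bound. The contribution of this note is to replace all three by the single chain (7), so that neither classical bound is assumed and no lemma is needed. The ingredients are classical. For the first theorem alone the saving over that route is modest, since the chain merges its two estimates. The larger gain is that the second theorem no longer needs its own argument.

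Sections 2 and 3 fix the model and the algorithm, and Section 4 records the properties of $D$. The results are in Section 5 and their proofs in Section 6.

## 2. Formulation of the Problem

The state space $S$ and action space $A$ are Borel subsets of Euclidean spaces. Write $b\mathcal B(S)$ for the bounded Borel functions on $S$, and $\|\cdot\|$ for the sup-norm. In state $x$ the agent picks $u$ from a nonempty set $\Gamma(x)\subset A$ and earns $r(x,u)$. The next state is drawn from the Borel stochastic kernel $\mathbf M(x,u;dy)$. The discount factor is $\varrho\in(0,1)$.

**Assumption 2.1.** The correspondence $\Gamma$ is continuous with compact values. On its graph, $r$ is bounded and continuous, and $(x,u)\mapsto\int f(y)\mathbf M(x,u;dy)$ is continuous for each bounded continuous $f$.

A policy is a Borel selection $\pi$ of $\Gamma$. Its value $v_\pi(x)$ is the expected discounted sum of rewards from initial state $x$, and $v^*:=\sup_\pi v_\pi$. For $f\in b\mathcal B(S)$ put[^2]

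$$Tf(x):=\sup_{u\in\Gamma(x)}\Big\{r(x,u)+\varrho\int f(y)\mathbf M(x,u;dy)\Big\},$$

and let $T_\pi f(x)$ be the expression in braces at $u=\pi(x)$. Replacing $f$ by $g$ changes that expression by at most $\varrho\|f-g\|$, so

$$\|Tf-Tg\|\le\varrho\|f-g\|,\qquad\|T_\pi f-T_\pi g\|\le\varrho\|f-g\|.\tag{1}$$

The only result we quote is Bellman's equation, which the original proof also takes as given. See Hernández-Lerma and Lasserre (1999, Chapter 8).

**Theorem 2.1.** *Under Assumption 2.1, for every policy $\pi$ the functions $v^*$ and $v_\pi$ belong to $b\mathcal B(S)$ and satisfy $Tv^*=v^*$ and $T_\pi v_\pi=v_\pi$.*

## 3. The Approximation Operator

Let $L\colon b\mathcal B(S)\to b\mathcal B(S)$ be *nonexpansive*, meaning that $\|Lf-Lg\|\le\|f-g\|$ for all $f$ and $g$. It need not be linear, monotone or idempotent.

Given $v\in b\mathcal B(S)$ and a tolerance $\delta$, the algorithm iterates $\hat T:=LT$ until the first $N\ge1$ with $\|\hat T^Nv-\hat T^{N-1}v\|\le\delta$. Such an $N$ exists whenever $\delta>0$, because $\hat T$ is a contraction. Set $w:=\hat T^Nv$ and $w_-:=\hat T^{N-1}v$. The output is a policy $\pi$ attaining the supremum that defines $Tw$. Thus

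$$w=LTw_-,\qquad\|w-w_-\|\le\delta,\qquad T_\pi w=Tw.\tag{2}$$

Nothing else about the algorithm is used.

## 4. Measurement of Error

The loss of $\pi$ at $x_0$ is $v^*(x_0)-v_\pi(x_0)$, which is at most $\|v^*-v_\pi\|$. For bounded $f$ let

$$D(f):=\|v^*-f\|+\|f-v_\pi\|.$$

This number is finite. For all bounded $f$ and $g$, the triangle inequality gives

$$\|v^*-v_\pi\|=D(v^*)\le D(f)\le D(g)+2\|f-g\|.\tag{3}$$

## 5. Results

**Theorem 5.1.** *Let Assumption 2.1 hold and let $L$ be nonexpansive. If the algorithm with tolerance $\delta$ stops at $w$ and returns $\pi$, then for all $x_0\in S$,*

$$v^*(x_0)-v_\pi(x_0)\le\frac{2\varrho}{1-\varrho}\big(\varrho\delta+\|Tw-LTw\|\big).\tag{4}$$

*In particular, if $\mathcal V\subset b\mathcal B(S)$ contains $T\hat T^nv$ for all $n\ge1$, then*

$$v^*(x_0)-v_\pi(x_0)\le\frac{2}{1-\varrho}\Big(\varrho\delta+\sup_{f\in\mathcal V}\|f-Lf\|\Big).\tag{5}$$

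The second result measures the quality of $L$ at $v^*$ alone.

**Theorem 5.2.** *Let Assumption 2.1 hold and let $L$ be nonexpansive. If the algorithm with tolerance $\delta$ returns $\pi$, then for all $x_0\in S$,*

$$v^*(x_0)-v_\pi(x_0)\le\frac{2\varrho}{(1-\varrho)^2}\big(\varrho\delta+\|v^*-Lv^*\|\big).\tag{6}$$

**Remark 5.1.** Inequality (5) is Theorem 5.1 of Stachurski (2006), without the hypothesis $v^*\in\mathcal V$. Inequality (6) is Theorem 5.2 of that paper with $2\varrho$ in place of $2$.

**Remark 5.2.** For every $\varrho\in(0,1)$, $\delta>0$ and $\varepsilon\ge0$, each of (4) and (6) is an equality in some finite program where the norm on its right side equals $\varepsilon$. In these programs a tie between greedy actions is broken unfavorably.

## 6. Proofs

*Proof of Theorems 5.1 and 5.2.* Let $h$ be either $w$ or $v^*$. Then

$$D(Th)\le D(Tw)\le\varrho D(w)\le\varrho D(Th)+2\varrho\|Th-w\|.\tag{7}$$

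The first inequality is trivial for $h=w$, and follows from (3) for $h=v^*=Tv^*$. The second is (1), because $D(Tw)=\|Tv^*-Tw\|+\|T_\pi w-T_\pi v_\pi\|$. The third is (3). Solving (7) for $D(Th)$ gives

$$\|v^*-v_\pi\|\le D(Th)\le\frac{2\varrho}{1-\varrho}\|Th-w\|.\tag{8}$$

By (1), (2) and the nonexpansiveness of $L$,

$$\begin{aligned}\|Th-w\|&\le\|Th-LTh\|+\|LTh-LTw_-\|\\&\le\|Th-LTh\|+\varrho\|h-w\|+\varrho\delta.\end{aligned}\tag{9}$$

For $h=w$, inequalities (8) and (9) give (4), and (5) follows since $Tw\in\mathcal V$. For $h=v^*$, inequality (9) reads $(1-\varrho)\|v^*-w\|\le\|v^*-Lv^*\|+\varrho\delta$, and (8) gives (6). □

The remaining argument concerns only the optimality of the constants.

*Proof of Remark 5.2.* We adapt the familiar tightness examples for greedy policies and state aggregation (Williams and Baird, 1994; Tsitsiklis and Van Roy, 1996) to allow a stopping error. In both programs the action is the next state. The operator $L$ is the nearest neighbor rule with $Lf(\pm2)=f(\pm1)$ and $Lf=f$ at other states. Put $\eta:=\varrho\delta+\varepsilon$ and $c:=\eta/(1-\varrho)$.

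For (4), take $S=\{0,\pm1,\pm2\}$ with these moves:

- State $0$ moves to either $2$ or $-2$, with reward $0$.
- State $\pm1$ moves to $\pm2$, with reward $\pm\varrho\delta$.
- State $\pm2$ is absorbing, with reward $\pm\eta$.

Then $\|Tf-LTf\|=\varepsilon$ for every $f$. From $v=-\delta\operatorname{sgn}$ the first iterate is $w=\varrho\delta\,\mathbb 1_{\{0\}}$, so $\|w-v\|=\delta$ and the algorithm stops. Both actions at $0$ are greedy for $w$, and their true values are $\pm\varrho c$. The choice $\pi(0)=-2$ loses $2\varrho c$, which is the right side of (4).

For (6), take $S=\{\pm1,\pm2\}$ with these moves:

- State $\pm1$ moves to $\pm2$, with reward $\pm\varepsilon$.
- State $-2$ is absorbing, with reward $0$.
- State $2$ either moves to $-2$ with reward $0$, or stays with reward $-2\varrho c$.

Then $v^*(\pm2)=0$ and $v^*(\pm1)=\pm\varepsilon$, so $\|v^*-Lv^*\|=\varepsilon$. Start from $v=(c+\delta)\operatorname{sgn}$. Since $\varepsilon+\varrho(c+\delta)=c$, the first iterate is $w=c\operatorname{sgn}$, and the algorithm stops. Evaluated with $w$, both actions at $2$ are worth $-\varrho c$. The policy that stays at $2$ is therefore greedy. It loses $2\varrho c/(1-\varrho)$ there, which is the right side of (6). □

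[^1]: Theorem numbers refer to the February 2006 version. See Stachurski (2009, Section 10.2) for a later treatment. No novelty is claimed for stating the first bound in terms of the last iterate.

[^2]: Like the source, we write $T$ as a self-map of $b\mathcal B(S)$, although a supremum over uncountably many actions need not be Borel. The proof does not depend on this convention. Inequalities (1) and (3) hold regardless, and $L$ is applied only to functions to which the algorithm or the statement being proved already applies it.
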